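# Optimality of geometric dose series for discriminating between dose-response models in toxicology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of doses for discriminating between the nested exponential models used in toxicology when the potency of the compound is unknown. The customary design is a geometric series of doses with equal group sizes. We show that it solves a maximin discrimination problem exactly. Among all repeating dose patterns with a given, sufficiently large number of doses per decade, and with arbitrary group sizes, it is the unique optimum up to a change of scale. On a bounded dose interval it is asymptotically optimal, after an adjustment at the ends, as the range of potencies grows. Every asymptotically optimal design has the same form at all but a vanishing fraction of its doses. We also determine, for every dose ratio, the limiting efficiency of the geometric series relative to all designs. For doubling doses it is about 99.9%.

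## 1. Introduction

This paper concerns the spacing of doses in a toxicology study when neither the dose-response model nor the dose at which the response sets in is known. The experimenter can afford a certain number of dose groups and must choose their levels and sizes. The usual choice is a control group and a geometric series of doses, with equally many animals in each group. We ask whether this choice is optimal for model discrimination.

Dette, Pepelyshev, Shpilev and Wong [5] constructed designs that maximize the smallest of four efficiencies for discriminating between the models of Slob [12]. Their designs are local, in that the potency is fixed at a nominal value. Dependence on nominal values is commonly removed by the standardized maximin approach of Müller [9] and Dette [4]. Braess and Dette [2] showed that maximin $D$-optimal designs need arbitrarily many support points as the parameter range grows, and used equally spaced grids to bound the order of the optimal criterion value. Geometric series go back at least to Fisher [7], who observed that the information in a dilution assay hardly depends on the unknown concentration. Efficient designs within geometric families are discussed by O'Brien [10]. We know of no result showing that a geometric series is best among all designs with the same number of doses.

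Our question comes from an example in [5]. Piersma et al. [11] used equal groups at the doses 0, 1.0, 1.7, 2.8, 4.7, 7.8, 13, 22, 36 and 60, a series with ratio close to $5/3$. The authors of [5] regard this design as lacking a theoretical basis, and they improve on it near a nominal potency. We show that their own criterion leads to designs of this form when the potency ranges over a wide interval.

With the number of doses fixed, the problem is not convex and equivalence theorems do not settle it. It is a weighted polarization problem, in which translates of a kernel are placed so as to maximize the minimum of their sum. Equal spacing was proved optimal by Hardin, Kendall and Saff [8] for convex decreasing functions of distance on a circle. Faulhuber and Steinerberger [6] proved it for the Gaussian kernel, above a density that depends on the period. Both results assume equal weights. Free weights occur in the related problem of optimal quadrature for variation diminishing kernels; see Babenko [1]. Our kernel has two humps separated by a zero, so none of these results applies. As in [6], we compare Fourier coefficients, but we need estimates that allow free weights and are uniform in the period.

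Section 2 describes the models and the criterion. Section 3 contains the optimality results, and Section 4 gives the efficiencies of geometric series relative to unrestricted designs. Conclusions are in Section 5 and all proofs are in the Appendix.

## 2. The models and the design criterion

The errors are independent and normal with constant variance. The mean response at dose $t\in[0,1]$ is one of

$$a e^{-bt},\tag{2.1}$$
$$a e^{-bt^d},\tag{2.2}$$
$$a\bigl(c-(c-1)e^{-bt}\bigr),\tag{2.3}$$
$$a\bigl(c-(c-1)e^{-bt^d}\bigr).\tag{2.4}$$

We call $b$ the potency. A design $\xi$ is a finitely supported probability measure on $[0,1]$. As in the maximin calculations of [5], information is evaluated at $c=0$, $d=1$, where the four models coincide. With $u=bt$, put

$$f_1=e^{-u},\qquad f_2=ue^{-u},\qquad f_3=u\log(u)e^{-u},\qquad f_4=1 .$$

The information for the parameter that separates two nested models is the squared $L^2(\xi)$-distance from its partial derivative to the span of the other partial derivatives. Up to the factor $a^2$, this gives

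$$\begin{aligned}
I_1(\xi,b)&=\operatorname{dist}^2(f_3;\,f_1,f_2)&&\text{for (2.2) against (2.1)},\\
I_2(\xi,b)&=\operatorname{dist}^2(f_4;\,f_1,f_2)&&\text{for (2.3) against (2.1)},\\
I_3(\xi,b)&=\operatorname{dist}^2(f_4;\,f_1,f_2,f_3)&&\text{for (2.4) against (2.2)},\\
I_4(\xi,b)&=\operatorname{dist}^2(f_3;\,f_1,f_2,f_4)&&\text{for (2.4) against (2.3)}.
\end{aligned}$$

Let $I_r^*(b)=\sup_\xi I_r(\xi,b)$. These functions are bounded, and they are non-decreasing because $u$ ranges over $[0,b]$. Put $\kappa=\lim_{b\to\infty}I_1^*(b)$, so that $I_4^*\le I_1^*\le\kappa$. The locally optimal designs tabulated in [5] give $\kappa\approx0.030$.

The criterion of [5] is $\min_r I_r/I_r^*$ at a fixed $b$. We let $b$ vary and maximize

$$\Phi_B(\xi)=\min_{1\le b\le B}\ \min_{1\le r\le4}\frac{I_r(\xi,b)}{I_r^*(b)} .$$

Throughout, $L=\log B$.

## 3. Maximin optimal discriminating designs with a given number of doses

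### 3.1. Repeating dose patterns

We first let both dose and potency range over $(0,\infty)$, and write $t=e^{-x}$. A *pattern* with $n$ doses and period $\ell$ is a measure $\mu=\sum_{j\in\mathbb Z}w_j\delta_{x_j}$ with

$$x_j\le x_{j+1},\qquad x_{j+n}=x_j+\ell,\qquad w_{j+n}=w_j\ge0,\qquad \sum_{j=1}^n w_j=\ell .$$

Its mean step is $h=\ell/n$. For example, the series $1,2,5,10,20,50,\dots$ has $n=3$ and $\ell=\log10$. The geometric series with ratio $e^h$ and equal groups are the patterns

$$\lambda_x=h\sum_{j\in\mathbb Z}\delta_{x+jh},\qquad x\in\mathbb R .$$

A linear combination of $f_1,\dots,f_4$ is square integrable under a pattern only if it involves neither $f_1$ nor $f_4$. Hence $I_2=I_3=\infty$ and $I_1=I_4=\min_\beta (K_\beta*\mu)(\log b)$, where

$$K_\beta(x)=(x-\beta)^2\exp(2x-2e^x),\qquad (K_\beta*\mu)(s)=\sum_jw_jK_\beta(s-x_j).$$

The worst-case information of a pattern is therefore

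$$\Psi(\mu)=\min_{s,\beta}\,(K_\beta*\mu)(s).$$

We write $m(h)=\Psi(\lambda_0)$ for its value at a geometric series.

The following lemma gives the property of the models on which the proofs depend. Let $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega x}dx$, let $\psi$ be the digamma function, and put $\beta_0=\psi(2)-\log 2$.

**Lemma 3.1.** *With $z=2-\mathrm i\omega$,*

$$\hat K_\beta(\omega)=2^{-z}\Gamma(z)\bigl\{(\psi(z)-\log2-\beta)^2+\psi'(z)\bigr\}.\tag{3.1}$$

*For $\beta=\beta_0$, this function has no real zeros.*

**Theorem 3.1.** *There is a constant $h_0>0$ such that, for every $n\ge1$ and every pattern $\mu$ with $n$ doses and mean step $h\le h_0$,*

$$\Psi(\mu)\le m(h).$$

*Equality holds if and only if $\mu=\lambda_x$ for some $x$.*

The substitution $t\mapsto t^d$ multiplies the mean step by $d$ and preserves geometric series. The same pattern is therefore also maximin optimal for estimating $d$, simultaneously for all $d\le h_0/h$.

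### 3.2. Designs on a bounded dose interval

Because $h_0$ does not depend on the period, Theorem 3.1 also governs ordinary designs. Let $\Xi_n$ be the class of designs on $[0,1]$ with at most $n$ positive doses, with or without a control group.

The *geometric design* $\gamma_{B,n}\in\Xi_n$ puts weight $(1-L^{-1/2})/n$ at each of the doses

$$\exp\Bigl(-j\,\frac{L+\sqrt L}{n-1}\Bigr),\qquad j=0,\dots,n-1 .$$

The remaining weight $L^{-1/2}$ is divided equally among the control and the three highest doses.

**Theorem 3.2.** *Let $B\to\infty$ and $L/n\to h\in(0,h_0)$.*

(i) *The geometric design is asymptotically optimal in $\Xi_n$:*

$$\lim L\sup_{\xi\in\Xi_n}\Phi_B(\xi)=\lim L\,\Phi_B(\gamma_{B,n})=\frac{m(h)}{\kappa}.$$

(ii) *Let $\xi_B\in\Xi_n$ satisfy $L\Phi_B(\xi_B)\to m(h)/\kappa$, and let its positive doses $t_1<t_2<\cdots$ have weights $p_1,p_2,\dots$. Then, for every $\eta>0$, there are $n-o(n)$ indices $j$ with*

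$$|\log(t_{j+1}/t_j)-h|<\eta\quad\text{and}\quad|np_j-1|<\eta .$$

## 4. Efficiencies of geometric designs for common dose ratios

We now compare the geometric design with designs that may use any number of doses. No restriction on $h$ is needed here. Put $z_k=2-2\pi\mathrm ik/h$ and $P_k=\psi(z_k)-\psi(2)$, and define

$$(A_0,A_1,A_2)(s)=\sum_{k\in\mathbb Z}\Gamma(z_k)\,\bigl(1,\ P_k,\ P_k^2+\psi'(z_k)\bigr)\,e^{\mathrm iks}.$$

**Theorem 4.1.** *Let $m_0=(\pi^2-6)/24$. If $B\to\infty$ and $L/n\to h\in(0,\infty)$, then*

$$L\sup_\xi\Phi_B(\xi)\to\frac{m_0}{\kappa},\qquad \frac{\Phi_B(\gamma_{B,n})}{\sup_\xi\Phi_B(\xi)}\to\frac{m(h)}{m_0},$$

*where the suprema are over all designs. Moreover,*

$$m(h)=\tfrac14\min_s\bigl(A_2-A_1^2/A_0\bigr)(s),\tag{4.1}$$

*and, as $h\to0$,*

$$1-\frac{m(h)}{m_0}\sim\frac{48\pi^2}{\pi^2-6}\,h^{-3/2}\log^2(1/h)\,e^{-\pi^2/h}.\tag{4.2}$$

Table 1 shows rounded values obtained from the terms $|k|\le1$ in (4.1). The other terms do not affect the digits shown. The loss is negligible for ratios up to 2, including the ratio used in [11], and is still below 5% for ratio 3.

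**Table 1.** Limiting loss of the geometric design relative to all designs

| Dose ratio $e^h$ | $5/3$ | $2$ | $2.5$ | $3$ |
|---|---|---|---|---|
| $1-m(h)/m_0$ | $9\times10^{-6}$ | $7\times10^{-4}$ | $0.012$ | $0.046$ |

## 5. Conclusions

When the potency is known, the criterion of [5] leads to a few unequally weighted doses. When it is unknown over a wide range and the doses are sufficiently dense, the same criterion forces both a constant dose ratio and equal group sizes. This gives the customary design a theoretical basis without contradicting the local comparisons in [5].

There are two limitations. First, we have not computed $h_0$, and we do not know whether Theorem 3.1 holds for every $h$. For the ratios used in practice, Theorem 4.1 bounds what any other design could gain in the limit. Second, Theorems 3.2 and 4.1 are limits in $\log B$. Since $m_0/\kappa\approx5.3$, they cannot be numerically accurate unless $\log B$ is well above 5. For narrower ranges, the allocation near the ends of the dose interval matters.

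## Appendix: Proofs

Put $\Omega=2\pi/h$. In Sections A.2–A.5, $h$ is sufficiently small and $C$ denotes constants that do not depend on $h$, $n$ or $\mu$. We write $X\preceq Y$ for $X\le\Omega^CY$. Powers of $\Omega$ will be harmless, because the final error terms carry a factor smaller than every power of $1/\Omega$.

### A.1. Proofs of Lemma 3.1, (4.1) and (4.2)

Substituting $u=e^x$ gives $\hat K_\beta=(\partial_z-\beta)^2[2^{-z}\Gamma(z)]$, which is (3.1). In particular, $\hat K_{\beta_0}(0)=\psi'(2)/4=m_0$. Let

$$p(y)=\psi(2+y)-\psi(2)=\sum_{k\ge2}\Bigl(\frac1k-\frac1{k+y}\Bigr).$$

By conjugation, it remains to show that $p^2+p'\ne0$ at $y=\mathrm i\omega$ for $\omega>0$. At such points $\operatorname{Im}p>0$.

The partial sum $p_N$ over $k\le N$ is rational of degree $N-1$ and increases between its poles. Its zeros are $0$ and one point $-y_k\in(-k-1,-k)$ for each $2\le k<N$. Differentiating the partial fraction expansion of $-1/p_N$ gives

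$$\frac{p_N'(y)}{p_N(y)^2}=\frac1{p_N'(0)y^2}+\sum_{k=2}^{N-1}\frac1{p_N'(-y_k)(y+y_k)^2}.$$

At $y=\mathrm i\omega$, the first term is real and all the others have negative imaginary part. The imaginary part of the term $k=2$ has a strictly negative limit as $N\to\infty$, since $p$ has a simple zero in $(-3,-2)$. Thus $\operatorname{Im}(p'/p^2)<0$, so $p'/p^2\ne-1$. This proves the lemma.

By Poisson summation,

$$(K_{\beta_0+y}*\lambda_0)(x)=\tfrac14(A_2-2yA_1+y^2A_0)\bigl(\Omega(x+\log2)\bigr).$$

Minimizing in $y$ gives (4.1), which also shows that $m$ is continuous.

As $h\to0$, Stirling's formula gives $|\Gamma(z_1)|\sim\sqrt{2\pi}\,\Omega^{3/2}e^{-\pi\Omega/2}$ and $|P_1|\sim\log\Omega$. The terms with $|k|\ge2$ are exponentially smaller. Hence $A_0\to1$, $A_1=O(|\Gamma(z_1)|\log\Omega)$ and

$$4m(h)=\psi'(2)-(2+o(1))|\Gamma(z_1)|\log^2\Omega .$$

This is (4.2). Note also that the minimizing value $y=A_1/A_0$ tends to zero. ∎

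### A.2. Reduction to one kernel and to bounded weights

Let $(s_h,\beta_h)$ attain the minimum defining $m(h)$, with $|s_h|\le h$. By Section A.1, $\beta_h\to\beta_0$. Put

$$K(x)=K_{\beta_h}(x+s_h)\Big/\int K_{\beta_h}.$$

The function $K*\lambda_0=\sum_k\hat K(k\Omega)e^{\mathrm ik\Omega x}$ attains its minimum on $h\mathbb Z$. We denote this minimum by $1-\epsilon$, so that

$$\sum_{k\ne0}\hat K(k\Omega)=-\epsilon .$$

If $\Psi(\mu)\ge m(h)$, then $K*\mu\ge1-\epsilon$ everywhere.

The expression in braces in (3.1) is asymptotic to $\log^2z$ in the sector $|\arg z|\le3\pi/4$, uniformly for bounded $\beta$. Lemma 3.1 and continuity therefore show that $\hat K$ has no real zeros. Stirling's formula and Cauchy's estimates give, uniformly in $h$,

$$\operatorname{Re}(\log\hat K)'(\omega)\to-\frac\pi2\quad(\omega\to+\infty),$$

$$|(\log\hat K)'|\le C\log(2+|\omega|),\qquad |(\log\hat K)^{(r)}|\le\frac{C_r}{1+|\omega|}\quad(r\ge2).\tag{A.1}$$

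In particular, the first harmonic dominates $K*\lambda_0-1$. Thus both $2|\hat K(\Omega)|$ and $\epsilon_1:=-2\operatorname{Re}\hat K(\Omega)$ equal $(1+o(1))\epsilon$. Since $1<\pi/2<2$, we obtain

$$\begin{aligned}
C^{-1}\epsilon e^{\Omega-|\omega|}\le|\hat K(\omega)|&\le C\epsilon e^{2(\Omega-|\omega|)}&&(|\omega|\le\Omega),\\
|\hat K(\omega)|&\le C\epsilon e^{\Omega-|\omega|}&&(|\omega|\ge\Omega).
\end{aligned}\tag{A.2}$$

We pass from transforms to functions by the standard bound

$$(1+|x|)^N|f^{(r)}(x)|\le C_{N,r}\sum_{l\le N}\int(1+|\omega|)^r|\hat f^{(l)}(\omega)|\,d\omega .\tag{A.3}$$

Call a non-negative $\ell$-periodic measure *admissible* if, per period, it consists of at most $n$ atoms and has mass at most $\ell=nh$. Coincident atoms may be listed separately.

**Lemma A.1.** *There is a constant $M_0$ with the following property. Let $\mu$ be admissible with $K*\mu\ge\vartheta$, where $\vartheta\le1$. By deleting and creating atoms, one can obtain an admissible $\mu'$ with $K*\mu'\ge\vartheta$ and $\mu'([x,x+1])\le M_0$ for all $x$. Per period, the number of atoms created is at most the mass saved. If no mass is saved, then $\mu'=\mu$.*

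*Proof.* The kernel has a single zero, and $|(\log K)'|\ge1$ outside a fixed interval. For $|y|\le1$, $M\ge2$ and $r=\lceil\log M\rceil+1$, it follows that

$$K(x-y)\le C\{K(x-2)+K(x+2)\},\qquad \min\{1,MK(x-y)\}\le C\sum_{|l|\le r}K(x-l).\tag{A.4}$$

For the second inequality, note that the sum is bounded below when $|x|\le r+C$. Otherwise one of its end terms is at least $e^{r-1}K(x-y)$.

Suppose that a closed unit interval has mass $M>M_0$. Then $\ell>M_0-1$. Replace the atoms of this interval, periodically, by $2r+1$ atoms of mass $C$ as in (A.4). Since $\min(1,\cdot)$ is subadditive, the bound $K*\mu\ge\vartheta$ is preserved.

If there are now more than $n$ atoms, divide a period into at most $2\ell$ intervals of length at most 1. There are at least $(n-4\ell)/3\ge\ell$ disjoint triples of atoms, each lying within one interval. One of them has mass at most 1. Replace it by two atoms of mass $C$, using the first inequality in (A.4). At most $2r+1$ such steps restore the number of atoms.

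The whole round creates at most $C\log M$ atoms, of total mass at most $C\log M$. Choose $M_0$ so that $C\log M\le M/2$ for all $M>M_0$. Then the mass never exceeds $\ell$, and the round saves at least $M/2$. The process therefore ends after finitely many rounds. ∎

### A.3. Three estimates for regular patterns

Call a pattern *regular* if $K*\mu\ge1/2$ and $\mu([x,x+1])\le2M_0$ for all $x$. In this section and the next, $\mu$ is regular.

Since $K$ is bounded and decays exponentially, there is a constant $r_0$ such that $\mu([x-r_0,x+r_0])\ge C^{-1}$ for all $x$. In particular, gaps and weights are bounded by a constant. Let $\langle\cdot\rangle$ denote the mean over a period. For a non-negative periodic function $X$ and a periodic sequence $X_j$, it follows that

$$X(x)\le X_j\ \text{ whenever }|x-x_j|\le r_0\quad\Longrightarrow\quad\langle X\rangle\le\frac C\ell\sum_{j=1}^nw_jX_j .\tag{A.5}$$

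We measure the distance of $\mu$ from a geometric series by

$$e_j=|x_{j+1}-x_j-h|+|w_j-h|,\qquad D=\frac1n\sum_{j=1}^ne_j^2,\qquad \rho_j=\sup_{k\ge0}\frac1{k+1}\sum_{|l|\le k}e_{j+l}.$$

The Hardy–Littlewood maximal inequality gives $n^{-1}\sum_{j=1}^n\rho_j^2\le CD$.

Let $\hat\mu(\omega)=\ell^{-1}\sum_{j=1}^nw_je^{-\mathrm i\omega x_j}$. Sums over $\omega$ run through $(2\pi/\ell)\mathbb Z$. Finally, put $\|f\|=\sup_x(1+|x|)^6(|f|+|f'|+|f''|)$.

**Lemma A.2.** *If $\|f\|<\infty$, then*

$$|f*(\mu-\lambda_{x_j})(x)|\preceq\|f\|\min(1,\rho_j)(1+|x-x_j|)^6,\tag{A.6}$$

$$\Bigl|\sum_\omega|\hat\mu(\omega)|^2\hat f(\omega)-\sum_k\hat f(k\Omega)\Bigr|\preceq\|f\|D.\tag{A.7}$$

*Proof.* For fixed $j$, let $\Delta x_l=x_{j+l}-x_j-lh$ and $\Delta w_l=w_{j+l}-h$. Then $|\Delta x_l|\le2|l|\rho_j$ and $|\Delta w_l|\le(|l|+1)\rho_j$. The linear term

$$\Lambda_j=\sum_l\{\Delta w_l\,f(-lh)-h\,\Delta x_l\,f'(-lh)\}$$

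satisfies $|\Lambda_j|\preceq\|f\|\rho_j$. By periodicity, $\sum_{j=1}^n\Lambda_j=0$. We claim that

$$|f*(\mu-\lambda_{x_j})(x_j)-\Lambda_j|\preceq\|f\|\rho_j^2 .$$

If $\rho_j\le h/4$, then $|\Delta x_l|\le|l|h/2$, and the claim follows by applying Taylor's formula to each term. If $\rho_j>h/4$, then $1\preceq\rho_j$, and it follows from the bound $|f*(\mu-\lambda_{x_j})|\le C\|f\|$.

The claim and this last bound give (A.6) at $x=x_j$. Translating $f$ gives it for all $x$.

The difference in (A.7) equals $\ell^{-1}\sum_{j=1}^nw_j\,f*(\mu-\lambda_{x_j})(x_j)$. Since $\sum w_j\Lambda_j=\sum(w_j-h)\Lambda_j$, the claim and the maximal inequality prove (A.7). ∎

The next lemma expresses the restriction on the number of doses in terms of $\hat\mu$. Put

$$G_1(y)=\Bigl(\frac{\sin\pi y}{\pi y(1-y^2)}\Bigr)^2,\qquad G_0=(1-y^2)G_1,\qquad G_2=\frac{(1-y^2)^2}{1+y^2}G_1,$$

and let $T_r=\sum_{\omega\ne0}|\hat\mu(\omega)|^2G_r(\omega/\Omega)$. The function $G_0$ and its use through Poisson summation are familiar from the one-dimensional bound of Cohn and Elkies [3].

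**Lemma A.3.** *We have $T_0\ge0$, $T_1\ge1/2$ and $D\preceq T_0+T_2$.*

*Proof.* Rescale positions and weights so that $h=1$. Let $v_0=1_{[-1/2,1/2]}$ and $v_1=(1+\cos2\pi x)v_0$. The functions $g_0=v_0*v_1$ and $g_1=v_1*v_1$ are non-negative, and positive on $(-1,1)$. They satisfy $g_0(0)=1$, $g_1(0)=3/2$ and $\hat g_r(2\pi y)=G_r(y)$. Hence, for $r=0,1$,

$$1+T_r=g_r(0)\Bigl\{1+\frac1n\sum_{j=1}^n(w_j-1)^2\Bigr\}+\frac1n\sum_{j=1}^n\sum_{l\ne j}w_jw_l\,g_r(x_l-x_j).\tag{A.8}$$

This proves the first two assertions.

Let $U(x)=\mu((x-1,x])-1$. For periodic Lipschitz $\theta$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\Bigl|\int_0^nU\theta\Bigr|^2\le nT_2\int_0^n(\theta^2+\theta'^2).$$

Let $\theta_j$ be translates of a fixed tent function whose supports are disjoint modulo $n$. Taking $\theta=\sum_j(\int U\theta_j)\theta_j$ gives

$$\sum_j\Bigl(\int U\theta_j\Bigr)^2\le CnT_2 .\tag{A.9}$$

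Call $j$ *bad* if $|w_j-1|>1/4$ or $|x_{j+1}-x_j-1|>1/4$. By (A.8), each period contains at most $CnT_0$ bad weights, and at most $CnT_0$ gaps shorter than $3/4$ between two good weights. If a gap is longer than $5/4$, then $U=-1$ on $(x_j+1,x_j+5/4)$. By (A.9), there are at most $CnT_2$ such gaps.

Thus there are at most $Cn(T_0+T_2)$ indices that are bad or adjacent to a bad index. For each of them, $e_j\preceq1$ by regularity.

For every other $j$, let $\theta_j(x)=(1/3-|x-x_{j+1}|)_+$. These tents have disjoint supports. On the support of $\theta_j$,

$$U(x)=w_j1\{x<x_j+1\}+w_{j+1}1\{x\ge x_{j+1}\}-1 .$$

Since $\theta_j\ge1/12$ between $x_j+1$ and $x_{j+1}$, we obtain

$$|x_{j+1}-x_j-1|\le C\Bigl(\Bigl|\int U\theta_j\Bigr|+|w_j-1|+|w_{j+1}-1|\Bigr).$$

Squaring and summing, and using (A.8) and (A.9), completes the proof. ∎

Now suppose in addition that, for some $\zeta\in[0,1]$,

$$H:=K*\mu-1+\epsilon+\epsilon\zeta\ \ge0.\tag{A.10}$$

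Then $\langle H\rangle=\epsilon(1+\zeta)$. Define

$$\sigma_j=\zeta+\frac1\epsilon\sup_{l\in\mathbb Z}\frac{H(x_j+lh)}{(1+|lh|)^8},\qquad \bar\sigma=\frac1\ell\sum_{j=1}^nw_j\sigma_j,\qquad Y_N=\sum_{0<|\omega|\le N}|\hat\mu(\omega)|^2 .$$

**Lemma A.4.** *For $1\le N\le\Omega-2$, we have $Y_N\preceq e^{N-\Omega}(D+\bar\sigma)$.*

*Proof.* Fix $j$ and translate so that $x_j=0$. Put $E=K*(\mu-\lambda_0)$ and $[g]=\sup_x|g(x)|(1+|x|)^{-8}$. We first show that

$$[E]\preceq\epsilon(\rho_j+\sigma_j+\sqrt{\sigma_j}).\tag{A.11}$$

Use a smooth cutoff to write $K=K_<+K_>$, where $\hat K_<$ is supported in $|\omega|\le\Omega-1$ and $\hat K_>$ in $|\omega|\ge\Omega-2$. Split $E=E_<+E_>$ accordingly. By (A.1)–(A.3) and (A.6),

$$[E_>^{(r)}]\preceq\epsilon\min(1,\rho_j),\qquad r=0,1,2.$$

The function $E_<$ is a trigonometric polynomial, so $M=[E_<]$ is finite. Convolution with a smooth reproducing kernel for its frequency band gives $[E_<'']\preceq M$.

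We have $H=E+\epsilon\zeta+(K*\lambda_0-1+\epsilon)$. The last term has double zeros on $h\mathbb Z$, and its second derivative is $\preceq\epsilon$ in absolute value. Therefore

$$|E(lh)|\le\epsilon\sigma_j(1+|lh|)^8,\qquad E'(lh)=H'(lh),\qquad [H'']\preceq\epsilon+M .$$

Since $H\ge0$, Taylor's formula gives $|H'(y)|\le H(y)/t+t\sup_{|v-y|\le1}|H''(v)|$ for $0<t\le1$. Optimizing in $t$ yields

$$\frac{|E_<(lh)|+|E_<'(lh)|}{(1+|lh|)^8}\preceq\epsilon\rho_j+\epsilon\sigma_j+\sqrt{\epsilon\sigma_j(\epsilon+M)} .\tag{A.12}$$

A Schwartz function $g$ whose transform is supported in $[-\Omega,\Omega]$ satisfies the interpolation formula [13, Theorem 9]

$$g(x)=\sum_l\Bigl(\frac{\sin\pi(x/h-l)}{\pi(x/h-l)}\Bigr)^2\{g(lh)+(x-lh)g'(lh)\}.$$

Apply this to $g(y)=E_<(y)\theta(y-x)$, where $\theta$ is a fixed Schwartz function with $\theta(0)=1$ and $\hat\theta$ supported in $[-1,1]$. It shows that $M$ is also $\preceq$ the right side of (A.12). Absorbing the term $\sqrt{\epsilon\sigma_jM}$ into the left side proves (A.11).

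Next let $\hat\chi$ be a smooth cutoff, with bounded derivatives, that equals 1 on $[-N,N]$ and vanishes outside $[-N-1,N+1]$. Put $X=\chi*\mu-1$. Regularity gives $|X|\preceq1$.

Since $\chi*\lambda_0=1$, we also have $X=\tilde\chi*E$, where $\tilde\chi$ has transform $\hat\chi/\hat K$. By (A.1)–(A.3),

$$(1+|x|)^{10}|\tilde\chi(x)|\preceq\epsilon^{-1}e^{N-\Omega}.$$

Thus, for $|x-x_j|\le r_0$,

$$|X(x)|^2\preceq\min\{1,\ e^{N-\Omega}(\rho_j+\sigma_j+\sqrt{\sigma_j})\}^2\preceq e^{N-\Omega}(\rho_j^2+\sigma_j).$$

As $Y_N\le\langle|X|^2\rangle$, the lemma follows from (A.5). ∎

### A.4. The main inequality

**Proposition A.1.** *A regular pattern satisfying (A.10) has $D\preceq\zeta$.*

*Proof.* We average $H$ over the lattices $x_j+h\mathbb Z$, which are the points where $H$ would be smallest if $\mu$ were geometric.

*Step 1: the average.* Put $W=\Omega^{1/4}$ and $V=\Omega^{1/8}$. Write $(\log\hat K)'(\Omega)=-\alpha-\mathrm i\tau$, so that $1\le\alpha\le2$ and $|\tau|\le C\log\Omega$.

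Let $\varphi_1$ be the probability density proportional to $(\sin(x/8)/x)^8*1_{[-1,1]}$. It is even and lies between two positive multiples of $(1+|x|)^{-8}$. Its transform is six times continuously differentiable and supported in $[-1,1]$. Put $\varphi(x)=W\varphi_1(Wx)$ and

$$S(x)=h\sum_{j,l\in\mathbb Z}w_j\,\varphi(x-x_j)\,\varphi(x+\tau-x_j-lh)\,H(x_j+lh)\ \ge0 .$$

Since $(1+|lh|)^{-8}\preceq(\varphi*\varphi)(\tau-lh)$, we have

$$0\le\epsilon(\bar\sigma-\zeta)\preceq\langle S\rangle.\tag{A.13}$$

Define

$$\mu_k(x)=\int\varphi(x-y)e^{-\mathrm ik\Omega y}d\mu(y),\qquad H_k(x)=\int\varphi(x+\tau-y)H(y)e^{-\mathrm ik\Omega y}dy .$$

Poisson summation in $l$ gives $S=H_0\mu_0+Q$, where $Q=\sum_{k\ne0}H_k\overline{\mu_k}$. By regularity, $1\preceq\mu_0\preceq1$. Solving for $H_0$ and taking means, we obtain

$$\epsilon(1+\zeta)=\Bigl\langle\frac S{\mu_0}\Bigr\rangle-\langle Q\rangle+\epsilon\Bigl\langle\frac1{\mu_0}-1\Bigr\rangle-\Bigl\langle(Q+\epsilon)\Bigl(\frac1{\mu_0}-1\Bigr)\Bigr\rangle.\tag{A.14}$$

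The third term on the right is non-negative by Jensen's inequality, because $\langle\mu_0\rangle=1$.

*Step 2: the second term.* Parseval's identity gives $\langle Q\rangle=\sum_\omega|\hat\mu(\omega)|^2J(\omega)$, where

$$J(k\Omega+\nu)=\hat\varphi(\nu)^2\operatorname{Re}\{\hat K(k\Omega+\nu)e^{\mathrm i\tau\nu}\}\qquad(k\ne0,\ |\nu|\le W),$$

and $J=0$ elsewhere. Write $J=-\tfrac12\epsilon_1R+J_2$, where $R$ comes from $k=\pm1$ and $J_2$ from $|k|\ge2$. Both functions are even.

By (A.1)–(A.3), $J_2$ is the transform of a function of norm $\preceq\epsilon e^{-\Omega/2}$. Also $\sum_kJ_2(k\Omega)=\epsilon_1-\epsilon$. Hence (A.7) gives

$$\Bigl|\sum_\omega|\hat\mu|^2J_2-(\epsilon_1-\epsilon)\Bigr|\preceq\epsilon e^{-\Omega/2}D.\tag{A.15}$$

By (A.1) and the choice of $\tau$,

$$R(\Omega+\nu)=\hat\varphi(\nu)^2e^{-\alpha\nu}\{1+O(\nu^2/\Omega)\}\qquad(|\nu|\le W).$$

Thus $R\ge0$ everywhere. For $|\nu|\le V$, the bound $\hat\varphi(\nu)^2\ge1-C\nu^2/W^2$ gives

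$$R(\Omega+\nu)\ge e^{-\alpha\nu}\{1-C\min(\nu^2,1)/W\}\ge1-\alpha\nu+C^{-1}\min(\nu^2,1).$$

The last step uses $e^{-t}-1+t\ge C^{-1}\min(t^2,1)(1+e^{-t})$, which holds for all real $t$.

Put $\Theta=2\alpha\Omega-6$ and $G=4G_1+\Theta G_0+G_2$. Near $t=0$,

$$4G_1(1+t)=1-3t+O(t^2),\qquad G_0(1+t)=-t/2+O(t^2),\qquad G_2(1+t)=O(t^2).$$

We compare $R$ with $G$ in three ranges.

- For $|\nu|\le V$, we have $G(1+\nu/\Omega)=1-\alpha\nu+O(\nu^2/\Omega)\le R(\Omega+\nu)$.
- For $y\ge1+V/\Omega$, we have $G(y)\le G_1(y)\{4-(\Theta-1)(y^2-1)\}\le0\le R(\Omega y)$.
- For $0\le y\le1-V/\Omega$, we have $G(y)\le C\Omega\le R(\Omega y)+C\Omega$.

Lemma A.3 now yields

$$\sum_{\omega}|\hat\mu|^2R\ge4T_1+\Theta T_0+T_2-C\Omega Y_{\Omega-V}\ge2+\Omega^{-C}D-C\Omega Y_{\Omega-V}.$$

Combining this with (A.15) and Lemma A.4, we get

$$-\langle Q\rangle\ge\epsilon\{1+\Omega^{-C}D-\Omega^Ce^{-V}(D+\bar\sigma)\}.\tag{A.16}$$

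*Step 3: the last term.* For $k\ne0$, the functions $e^{\mathrm ik\Omega x}\mu_k$ and $e^{\mathrm ik\Omega x}H_k$ are the convolutions of $\mu$ with the two functions whose transforms are

$$\hat\varphi(\omega-k\Omega)\quad\text{and}\quad\hat K(\omega)e^{\mathrm i\tau(\omega-k\Omega)}\hat\varphi(\omega-k\Omega).$$

By (A.1)–(A.3), the products of the norms of these two functions have a sum over $k\ne0$ that is $\preceq\epsilon e^{2W}$.

If $\mu$ is replaced by $\lambda_{x_j}$, then $H_k\overline{\mu_k}$ becomes $\hat K(k\Omega)$, and $Q$ becomes $-\epsilon$. Hence (A.6) gives $|Q(x)+\epsilon|\preceq\epsilon e^{2W}\rho_j$ for $|x-x_j|\le r_0$. By (A.5),

$$\langle(Q+\epsilon)^2\rangle\preceq\epsilon^2e^{4W}D .$$

Moreover, $\langle(1/\mu_0-1)^2\rangle\preceq\langle(\mu_0-1)^2\rangle\le Y_W$. By Lemma A.4 and the Cauchy–Schwarz inequality, the last term of (A.14) has absolute value $\preceq\epsilon e^{3W-\Omega/2}(D+\bar\sigma)$.

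Inserting this bound, (A.13) and (A.16) into (A.14) gives

$$\zeta\ge\Omega^{-C}(D+\bar\sigma-\zeta)-\Omega^Ce^{-V}(D+\bar\sigma).$$

Since $e^{-V}$ is smaller than every power of $1/\Omega$, we conclude that $D+\bar\sigma\preceq\zeta$. ∎

### A.5. Proof of Theorem 3.1

Choose $h_0$ so that the preceding estimates hold, and $\epsilon\le1/4$, for all $h\le h_0$. Let $\mu$ be admissible with $K*\mu\ge1-\epsilon-\epsilon\zeta$, where $0\le\zeta\le1$.

Take $\mu'$ from Lemma A.1 and let $\ell'\le\ell$ be its mass per period. Then $\ell'/\ell=\langle K*\mu'\rangle\ge1/2$. After adding atoms of weight zero if necessary, $\mu''=(\ell/\ell')\mu'$ is a regular pattern satisfying (A.10). By Proposition A.1, $D(\mu'')\preceq\zeta$.

If $\zeta=0$, it follows that $\mu''=\lambda_x$ for some $x$. Then

$$1-\epsilon=\min K*\mu''\ge(\ell/\ell')(1-\epsilon).$$

Hence $\ell'=\ell$, no mass was saved, and $\mu=\lambda_x$.

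A pattern with $\Psi(\mu)\ge m(h)$ satisfies the hypothesis with $\zeta=0$. It therefore equals some $\lambda_x$, and $\Psi(\mu)=m(h)$. ∎

We record two consequences. First, the case $\zeta=0$ shows that every admissible $\mu$ satisfies

$$\min K*\mu\le1-\epsilon,\qquad\text{that is,}\qquad\min K_{\beta_h}*\mu\le m(h).\tag{A.17}$$

Second, for general $\zeta$ we may apply (A.17) to $\mu''$. Together with the bound on $D$, this gives

$$D(\mu'')\preceq\zeta,\qquad \ell-\ell'\le2\epsilon\zeta\ell .\tag{A.18}$$

### A.6. Proofs of Theorems 3.2 and 4.1

*Lower bound.* We show that, for every $h>0$,

$$\liminf L\Phi_B(\gamma_{B,n})\ge m(h)/\kappa .\tag{A.19}$$

The functions $f_1,\dots,f_4$ form a Chebyshev system on $[0,\infty)$. Indeed, $(e^u\sum c_lf_l)''=c_3/u+c_4e^u$ has at most one positive zero unless it vanishes identically.

Choose $b$ and $r$ attaining the minimum in $\Phi_B(\gamma_{B,n})$. By passing to subsequences, we may assume that $r$ is fixed and that $b$ either converges or tends to infinity.

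If $b$ converges, the control and the three highest doses give four values of $u$ with distinct limits. The Chebyshev property yields $I_r\ge C^{-1}L^{-1/2}$, so $LI_r/I_r^*\to\infty$.

If $b\to\infty$, we may assume that $LI_r$ is bounded. Along a further subsequence, the points $\log(bt)$, with $t$ a positive dose, converge locally to a full lattice $s+h\mathbb Z$. Each has weight at least $(h+o(1))/L$. The least-squares residual defining $I_r$ is thus bounded at four points with distinct limits. Its coefficients therefore converge along a subsequence to those of some $f=\sum c_lf_l$. Fatou's lemma gives

$$\liminf LI_r\ge h\sum_{j\in\mathbb Z}f(e^{s+jh})^2 .$$

Finiteness of this sum forces $c_1=c_4=0$. Hence $r\in\{1,4\}$ and $f=f_3-\beta f_2$ for some $\beta$, so the right side is at least $m(h)$. As $I_r^*\le\kappa$, this proves (A.19).

*Upper bounds.* Let $\xi$ have positive doses $t_j$ with weights $p_j$. Put $\ell=L-\sqrt L$ and define

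$$\mu=\ell\sum_{j:\,-\log t_j\le L+\sqrt L}\ p_j\sum_{k\in\mathbb Z}\delta_{-\log t_j+k\ell}.$$

This measure has mass at most $\ell$ per period. For $s\in[\sqrt L,L]$, we have $I_1^*(e^s)\ge\kappa-o(1)$ and

$$I_1(\xi,e^s)\le\sum_jp_jK_\beta(s+\log t_j).$$

The doses omitted from $\mu$ contribute $O(Le^{-2\sqrt L})$ to this sum. Since $s$ runs through a full period,

$$(\kappa-o(1))\,\ell\,\Phi_B(\xi)\le\min K_\beta*\mu+o(1),\tag{A.20}$$

uniformly in $\xi$ and for bounded $\beta$.

For $\beta=\beta_0$, the minimum in (A.20) is at most the mean, which is at most $m_0$. Combining this with (A.19) and letting $h\to0$ shows that $L\sup_\xi\Phi_B(\xi)\to m_0/\kappa$.

To see that equality holds in (A.19), put $h'=(L+\sqrt L)/(n-1)$. Choose $(s,\beta)$ attaining $m(h')$, with $|s-L/2|\le h'$. At $b=e^s$, the extra weight on the highest doses contributes $o(1/L)$ to the displayed bound for $I_1$. Extending the remaining sum to the full lattice gives $LI_1(\gamma_{B,n},e^s)\le m(h)+o(1)$. Since $I_1^*(e^s)\to\kappa$, we obtain $L\Phi_B(\gamma_{B,n})\to m(h)/\kappa$. This completes the proof of Theorem 4.1.

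Now let $h<h_0$ and $\xi\in\Xi_n$. Then $\mu$ is admissible with mean step $\ell/n\to h$. Applying (A.17) with this step in (A.20) proves Theorem 3.2(i).

*The form of asymptotically optimal designs.* For the designs $\xi_B$ of Theorem 3.2(ii), inequality (A.20) gives $K*\mu\ge1-\epsilon-o(1)$. Since $\ell/n\to h>0$, the number $\Omega$ stays bounded and $\epsilon$ stays bounded away from zero. Thus (A.18) applies with $\zeta\to0$.

It follows that $\ell'/\ell\to1$ and that only $o(n)$ atoms were created in Lemma A.1. It also follows that all but $o(n)$ gaps and weights of $\mu''$ equal $h+o(1)$.

Only $O(\sqrt L)$ gaps of length $h+o(1)$ per period come within $\sqrt L$ of the set $\sqrt L+\ell\mathbb Z$. Outside this neighbourhood, every original atom comes from a dose with $-\log t\in(2\sqrt L,L-\sqrt L)$. Hence $n-o(n)$ pairs of adjacent atoms of $\mu''$ correspond to pairs of doses of $\xi_B$ with ratio $e^{h+o(1)}$ and weights $(1+o(1))/n$.

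The design $\xi_B$ has only $o(n)$ other positive doses, and each of them separates at most one such pair. Therefore $n-o(n)$ of these pairs consist of consecutive doses, which proves Theorem 3.2(ii). ∎
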